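# A Short Proof of the Excess Risk Bound for Newton-type Federated Learning with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Statistical Optimality of Newton-type Federated Learning with Heterogeneous Data*, cited below as [FN], bounds the excess risk of `FedNewton` in terms of local sample sizes, covariate shift and concept shift. We give a short proof of its main result, Theorem 4. One deterministic inequality handles all communication rounds, and one exchangeability argument handles the initialization. We need neither concentration of covariance operators nor a risk bound for the centralized estimator. The rates and logarithmic factors are unchanged, and the constant is deterministic. The printed statement needs two corrections, to the range of the smoothness exponent and to one term of the contraction factor, and it leaves one norm unspecified. We show by counterexample that none of these points can be ignored.

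## 1 Introduction

Newton-type federated methods precondition a global gradient with local Hessians (Shamir et al., 2014; Wang et al., 2018). For kernel ridge regression (KRR) on identically distributed data, Lin et al. (2020) obtained optimal learning rates for this iteration. [FN] extends the analysis to clients with different input distributions and different regression functions.

Both analyses compare the iterates with centralized KRR. This requires a separate risk bound for that estimator, a second-order expansion of the initial error, and several concentration inequalities for operators. We ask: *can the bound be proved without this machinery?* It can, if the iterates are compared directly with the population ridge solution.

**1) The iteration.** The contraction factor $\Upsilon$ in the theorem already controls the inverse of the global Hessian. Every iterate is therefore controlled, deterministically, by the initial error and one centered sum of independent vectors.

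**2) The initialization.** We add $k$ test points to a local sample and then delete $k$ points, with probabilities proportional to squared residuals. Symmetry alone bounds the $k$-th moment of the test error.

Apart from elementary operator theory and probability, the only result we quote is the scalar Khintchine inequality. Remark 1 states exactly how our theorem differs from the printed one.

## 2 Problem Setup

Client $j\in\{1,\dots,m\}$ holds a sample $\mathcal D_j$ of $n_j$ pairs $(x,y)$ drawn from $\rho_j$, and all pairs are independent. Put $n=\sum_jn_j\ge2$ and $p_j=n_j/n$. The global distribution is $\rho=\sum_jp_j\rho_j$. The regression functions of $\rho$ and $\rho_j$ are $f^*$ and $f_j^*$, and the $L^2$ norms are $\|\cdot\|_\rho$ and $\|\cdot\|_{\rho_j}$.

The feature map $\phi$ takes values in a separable Hilbert space $\mathcal H$. We assume $\|\phi(x)\|\le\kappa$ and $|y|\le B$. Write $\hat{\mathbb E}_j$ for the average over $\mathcal D_j$, and set
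$$C_j=\mathbb E_{\rho_j}[\phi\otimes\phi],\quad \hat C_j=\hat{\mathbb E}_j[\phi\otimes\phi],\quad b_j=\hat{\mathbb E}_j[y\phi],\quad A_j=C_j+\lambda,\quad H_j=\hat C_j+\lambda .$$
The symbols $C,\hat C,b,A,H$ denote the corresponding $p_j$-weighted averages.

## 3 Federated Learning with Newton Method

`FedNewton` averages the local ridge estimators and then takes preconditioned gradient steps:
$$w^0=\sum_jp_jH_j^{-1}b_j,\qquad w^t=w^{t-1}-G(Hw^{t-1}-b),\qquad G=\sum_jp_jH_j^{-1}.\tag{1}$$
Its predictor after $t$ rounds is $\bar f^t=\langle w^t,\phi(\cdot)\rangle$.

## 4 Main Results

### 4.1 Notations and Assumptions

**Assumption 1** (capacity). For some $\gamma\in[0,1]$ and all $\lambda\in(0,1)$, the traces $\operatorname{Tr}(CA^{-1})$ and $\operatorname{Tr}(C_jA_j^{-1})$ are at most $Q^2\lambda^{-\gamma}$.

**Assumption 2** (source). We have $f^*=L^r\psi$ with $\|\psi\|_\rho\le R$, where $L$ is the kernel integral operator on $L^2(\rho)$.

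Throughout, these assumptions hold and
$$0<r\le1,\qquad 2r+\gamma\ge1,\qquad \lambda=n^{-1/(2r+\gamma)}.$$
Thus $n\lambda\ge1$ and $\lambda^{-\gamma}/n=\lambda^{2r}$. The symbol $\lesssim$ hides a constant depending only on $\kappa,B,Q,R$.

Heterogeneity is measured by $\Delta_{\mathcal D_j}=\|C-C_j\|$ and $\Delta_{f_j}=\|f^*-f_j^*\|_{\rho_j}$. We abbreviate
$$d_j=\frac{\Delta_{\mathcal D_j}}\lambda,\qquad u_j=\frac1{n_j\lambda},\qquad \omega_j=(1+u_j)\sqrt{1+d_j},\qquad\sigma=\lambda^{(1-\gamma)/2}.$$
As in [FN], let $\mathcal P_j=\|H_j^{-1}A_j\|$, $\mathcal R_j=\|A_j^{-1}(C_j-\hat C_j)\|$ and $\mathcal R_{\mathcal D}=\|A^{-1}(C-\hat C)\|$. The contraction factor is
$$\Upsilon=\sum_jp_j\mathcal P_j(\mathcal R_j+\mathcal R_{\mathcal D}+d_j)(1+d_j).\tag{2}$$

For a positive operator $T$ and a random vector $V$, write $\|v\|_T^2=\langle v,Tv\rangle$ and $\|V\|_{L^q(T)}=(\mathbb E\|V\|_T^q)^{1/q}$.

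### 4.2 Error Decomposition

Let $w_\lambda=A^{-1}\mathbb Eb$ be the population ridge solution, and let $f_\lambda=\langle w_\lambda,\phi(\cdot)\rangle$. The vector $g=b-Hw_\lambda$ has mean zero.

**Theorem 1.** *For every sample and every $t\ge0$,*
$$\|w^t-w_\lambda\|_A\le\Upsilon^t\|w^0-w_\lambda\|_A+3(1+\Upsilon^t)\|g\|_{A^{-1}}.$$

It remains to bound two random variables, neither of which depends on $t$.

**Theorem 2.** *For every integer $k\ge1$, we have $\|g\|_{L^k(A^{-1})}\lesssim k\lambda^r$ and $\|w^0-w_\lambda\|_{L^k(A)}\lesssim k^2\mathcal E$, where*
$$\mathcal E=\sum_jp_j\omega_j\Delta_{f_j}+\lambda^r\Big(\sum_jp_j\omega_j^2\Big)^{1/2}+\sum_jp_j\min\{\omega_j^2\lambda^r,\ \omega_j\sigma\}.$$

### 4.3 Homogeneous Setting

[FN] describes the effect of the local sample size by
$$\aleph_j=\begin{cases}
n_j^{-2}\,n^{\frac{1.5}{2r+\gamma}},& n_j\le n^{\frac{1-\gamma}{2r+\gamma}},\\
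n_j^{-1.5}\,n^{\frac{1+0.5\gamma}{2r+\gamma}},& n^{\frac{1-\gamma}{2r+\gamma}}\le n_j\le n^{\frac1{2r+\gamma}},\\
n_j^{-1}\,n^{\frac{1+\gamma}{4r+2\gamma}},& n^{\frac1{2r+\gamma}}\le n_j\le n^{\frac{2r+\gamma+1}{4r+2\gamma}},\\
n^{\frac{-r}{2r+\gamma}},&\text{otherwise.}
\end{cases}$$
In our notation, the four cases are the four entries of a maximum:
$$\aleph_j=\max\{\lambda^{1/2}u_j^2,\ \sigma u_j^{3/2},\ \sigma u_j,\ \lambda^r\}.\tag{3}$$

**Theorem 3.** *Let $\delta\in(0,1)$, and suppose $\Delta_{\mathcal D_j}=\Delta_{f_j}=0$ for all $j$. With probability at least $1-\delta$, for all $t\ge0$,*
$$\|\bar f^t-f^*\|_\rho\lesssim\Upsilon^t\sum_jp_j\aleph_j\log^2\frac2\delta+n^{\frac{-r}{2r+\gamma}}\log\frac2\delta.$$
*If every $n_j\ge n^{1/(2r+\gamma)}$, then $\aleph_j$ may be replaced by $n^{-r/(2r+\gamma)}$.*

### 4.4 Heterogeneous Setting

The heterogeneity term of [FN] is
$$\Pi_j=\begin{cases}u_j(d_j+\Delta_{f_j}),& n_j\le n^{1/(2r+\gamma)},\\ (1+d_j)(d_j+\Delta_{f_j}),&\text{otherwise.}\end{cases}$$

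**Theorem 4** (main theorem). *Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge0$,*
$$\|\bar f^t-f^*\|_\rho\lesssim\Upsilon^t\sum_{j=1}^mp_j\sqrt{1+\frac{\Delta_{\mathcal D_j}}\lambda}\,(\aleph_j+\Pi_j)\log^2\frac2\delta+n^{\frac{-r}{2r+\gamma}}\log\frac2\delta.$$

This includes the misspecified range $r<1/2$ and the boundary $2r+\gamma=1$, with no factor $\log n$ or $\log m$.

**Remark 1** (relation to the printed statement). Theorem 4 of [FN] is false if read literally. Ours differs in three places, each justified in Appendix B.

1. [FN] allows every $r>0$. The bound fails for $r>1$.
2. [FN] prints the factor $\Upsilon_{\rm pr}=\sum_jp_j\mathcal P_j(2\mathcal R_j+d_j)(1+d_j)$. Its display (21) first derives (2) and then replaces $\mathcal R_{\mathcal D}$ by $\mathcal R_j$, which can make the theorem false. Our bound does hold with $\Upsilon_{\rm pr}$ whenever $\mathcal R_{\mathcal D}\le\min_j\mathcal R_j$. It also does whenever $\dim\mathcal H=\infty$ and $\Upsilon_{\rm pr}\le8$, which includes the convergent regime $\Upsilon_{\rm pr}<1$ (Proposition 1).
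3. The definition of $\Delta_{f_j}$ in [FN] names no norm. We use $L^2(\rho_j)$, since $f_j^*$ is defined only $\rho_j$-almost everywhere. The versions with the supremum or RKHS norm follow from ours. The $L^2(\rho)$ version coincides with ours when the input distributions agree, but is false in general.

## 5 Compared with Related Work

**Compared with [FN].** That proof uses the Cordes inequality, four preliminary lemmas, and separate propositions for the one-shot, local and centralized errors. It absorbs the random quantities $\mathcal P_j$ into its constant, and it uses a bound $\|w_\lambda\|\lesssim1$ that can fail for $r<1/2$. Our proof has two lemmas, and the second is needed only because we do not treat the $\mathcal P_j$ as constants. Under that convention, the inequality $A_j\preceq\mathcal P_jH_j$ would replace it.

**Compared with distributed Newton and KRR methods.** For quadratic losses, the update in (1) is DANE (Shamir et al., 2014) and GIANT (Wang et al., 2018). Our bound on the iteration operator condenses the computations of Lin et al. (2020) and [FN]. Centering at $w_\lambda$ is classical (Smale & Zhou, 2007), and separating the mean of an average of local estimators from its fluctuation follows Zhang et al. (2015).

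For one-shot averaging of identically distributed data, Lin et al. (2020) obtain the optimal rate in probability for $r\in[1/2,1]$ and $m\lesssim\sqrt{n\lambda}/\log^3n$, under a weaker noise assumption than ours. Theorem 3 at $t=0$ allows $m\le n\lambda$ clients of equal size.

**Compared with leave-one-out analyses.** Zhang (2003), Sun & Wu (2020) and Mourtada & Rosasco (2022) use one extra sample point to bound the risk of ridge regression in expectation. The last of these is the closest precursor of Lemma 2. The use of $k$ extra points to bound a $k$-th moment is borrowed from the analysis of stable compression schemes (Zhivotovskiy, 2017). We know of no earlier use of the residual-weighted deletion in Lemma 2.

## 6 Conclusion and Future Work

The excess risk bound for `FedNewton` follows from a linear recursion and a symmetry argument within each client. Both steps use the squared loss, and it would be interesting to adapt them to other smooth convex losses.

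## A Proofs

### A.1 Preliminaries

The first lemma collects two standard moment bounds.

**Lemma 1.** *Let $k\ge1$ be an integer.*

*(a) If $Z=\sum_i\zeta_i$ with independent $\zeta_i\in[0,c]$, then $\|Z\|_{L^k}\le\mathbb EZ+(k-1)c$.*

*(b) For independent bounded vectors $\xi_i$ in a separable Hilbert space,*
$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|_{L^{2k}}\le2\sqrt{2k}\,\Big\|\sum_i\|\xi_i\|^2\Big\|_{L^k}^{1/2}.$$

*Proof.* (a) By independence,
$$\mathbb EZ^k\le\sum_i\mathbb E\zeta_i\,\mathbb E(Z-\zeta_i+c)^{k-1}\le\mathbb EZ\cdot\mathbb E(Z+c)^{k-1}.$$
Apply Minkowski's inequality and induct on $k$.

(b) By symmetrization, the left side is at most $2\|\sum_i\eta_i\xi_i\|_{L^{2k}}$, where the $\eta_i$ are independent random signs. Khintchine's inequality states that $\|\sum_i\eta_ic_i\|_{L^{2k}}^2\le2k\sum_ic_i^2$ for real $c_i$. Apply it to each coordinate, conditionally on the $\xi_i$, and sum the squared coordinates by Minkowski's inequality in $L^k$. ∎

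The second lemma concerns a single client. In its statement and proof only, we drop the index $j$ from $n_j,u_j,\rho_j,A_j,H_j,\hat{\mathbb E}_j$.

**Lemma 2.** *Let $k\ge1$ be an integer and put $K=k(1+\kappa^2u)$. For a fixed bounded function $h$ and a fixed $a\in\mathcal H$:*

*(a)* $\ \|H^{-1}\hat{\mathbb E}[h\phi]\|_{L^{2k}(A)}\le4K\big(\|h\|_\rho+\sqrt{(k-1)/n}\,\|h\|_\infty\big)$;

*(b)* $\ \|\langle a,H^{-1}a\rangle\|_{L^k}\le4K^2\|a\|^2_{A^{-1}}$;

*(c)* $\ \|H^{-1}a\|_{L^k(A)}\le\min\{4K^2\|a\|_{A^{-1}},\ 2K\lambda^{-1/2}\|a\|\}$.

*Proof.* Add independent test points $x_{n+1},\dots,x_{n+k}$ with the same law as the training inputs, and write $\phi_i=\phi(x_i)$. For $J\subseteq\{1,\dots,n+k\}$, define a ridge fit and its residual by
$$H_J=\lambda+\frac1n\sum_{i\in J}\phi_i\otimes\phi_i,\qquad v_J=H_J^{-1}\Big(a+\frac1n\sum_{i\in J}h(x_i)\phi_i\Big),\qquad e_J=h-\langle v_J,\phi(\cdot)\rangle.$$
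Write $v,e$ when $J$ is the training set $\{1,\dots,n\}$.

Suppose $J$ consists of the training set and a nonempty set $T$ of test indices. The normal equations give $v_J-v=\frac1nH^{-1}\sum_{i\in T}e_J(x_i)\phi_i$. Since $\|H^{-1}\|/n\le u$,
$$\max_{i\in T}e(x_i)^2\le\Big((1+\kappa^2u)\sum_{i\in T}|e_J(x_i)|\Big)^2\le\frac{K^2}k\sum_{i\in T}e_J(x_i)^2.\tag{4}$$

*Random deletion.* Starting from all $n+k$ indices, delete $k$ of them one at a time. When the current set is $J$, choose $i\in J$ with probability proportional to $e_J(x_i)^2$, or uniformly if all these residuals vanish. Let $F$ be the event that exactly the test indices are deleted.

The rule treats all indices alike, and the points are exchangeable. So for every symmetric function $W\ge0$ of the $n+k$ points,
$$\mathbb E[W\mathbf 1_F]=\binom{n+k}k^{-1}\mathbb EW\le(k/n)^k\,\mathbb EW.\tag{5}$$

Now let $Z$ be an upper bound on $\sum_{i\in J}e_J(x_i)^2$ for all $J$ containing the training set. Let $s_1\le\dots\le s_k$ be the values of $e^2$ at the test points. Suppose that no training index has been deleted and $l$ test indices remain. One of them has $e(x_i)^2\ge s_l$. By (4), the next deletion is therefore a test index with probability at least $ks_l/(K^2Z)$. Multiplying over $l$ gives
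$$\prod_{i>n}e(x_i)^2\le(K^2Z/k)^k\;\mathbb P(F\mid x_1,\dots,x_{n+k}),\tag{6}$$
which by (4) also holds when $Z=0$. Given the training points, the left side has mean $\|e\|_\rho^{2k}$.

*Part (a).* Take $a=0$. Then $v_J$ minimizes $\sum_{i\in J}(h(x_i)-\langle w,\phi_i\rangle)^2+n\lambda\|w\|^2$ over $w$. Comparison with $w=0$ shows that $Z=\sum_{i\le n+k}h(x_i)^2$ is admissible and that $\lambda\|v\|^2\le Z/n$.

By (6), and (5) with $W=Z^k$, we have $\mathbb E\|e\|_\rho^{2k}\le K^{2k}\,\mathbb E(Z/n)^k$. Lemma 1(a) gives
$$\|Z/n\|_{L^k}\le2\|h\|_\rho^2+2(k-1)\|h\|_\infty^2/n.$$
The claim follows from $\|v\|_A\le\|h\|_\rho+\|e\|_\rho+\sqrt\lambda\|v\|$.

*Parts (b) and (c).* Take $h=0$ and $a\ne0$, so that $v=H^{-1}a$. For $J$ containing the training set, $H_J\succeq H$, and hence
$$\sum_{i\in J}e_J(x_i)^2\le n\|v_J\|_{H_J}^2=n\|a\|^2_{H_J^{-1}}\le n\|a\|_{H^{-1}}^2=:Z.$$
This $Z$ depends only on the training points. Divide (6) by $Z^k$ and use (5) with $W=1$. It follows that $\|e\|_\rho/\|a\|_{H^{-1}}$ has $L^{2k}$ norm at most $K$.

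Since $\sqrt\lambda\|v\|\le\|v\|_H=\|a\|_{H^{-1}}$, the ratio $\theta=\|v\|_A/\|a\|_{H^{-1}}$ satisfies $\|\theta\|_{L^{2k}}\le2K$. Moreover, $\|a\|_{H^{-1}}^2=\langle a,v\rangle\le\|a\|_{A^{-1}}\|v\|_A$, so $\|a\|_{H^{-1}}\le\theta\|a\|_{A^{-1}}$. This proves (b). Part (c) follows from
$$\|v\|_A=\theta\|a\|_{H^{-1}}\le\min\{\theta^2\|a\|_{A^{-1}},\ \theta\lambda^{-1/2}\|a\|\}.\qquad∎$$

### A.2 Error Decomposition for FedNewton

*Proof of Theorem 1.* With $M=I-GH$, the recursion (1) gives
$$w^t-w_\lambda=M^t(w^0-w_\lambda)+q_t,\qquad q_t=\sum_{s=0}^{t-1}M^sGg=(I-M^t)H^{-1}g.\tag{7}$$

Let $|\cdot|_T$ be the operator norm induced by $\|\cdot\|_T$. If an operator is self-adjoint for the $T$ inner product, this norm equals its spectral radius and so is at most its usual norm. Therefore
$$|H_j^{-1}A_j|_{A_j}\le\mathcal P_j,\qquad|A_j^{-1}(A-H_j)|_{A_j}\le d_j+\mathcal R_j,\qquad|A^{-1}(A-H)|_A\le\mathcal R_{\mathcal D}.$$
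Also $A\preceq(1+d_j)A_j$ and $A_j\preceq(1+d_j)A$. Thus $|\cdot|_A\le(1+d_j)|\cdot|_{A_j}$ and $H_j^{-1}\preceq\mathcal P_j(1+d_j)A^{-1}$. Averaging over $j$,
$$|I-GA|_A\le\sum_jp_j\mathcal P_j(1+d_j)(d_j+\mathcal R_j)\le\Upsilon,\qquad|GA|_A\le\sum_jp_j\mathcal P_j(1+d_j).$$
Since $M=(I-GA)+GA\cdot A^{-1}(A-H)$, we obtain $|M|_A\le\Upsilon$.

The bound $|I-GA|_A\le\Upsilon$ also gives the right half of
$$H^{-1}\preceq G\preceq(1+\Upsilon)A^{-1}.\tag{8}$$
The left half is the arithmetic–harmonic mean inequality: $G-H^{-1}=\sum_jp_j(H_j^{-1}-H^{-1})H_j(H_j^{-1}-H^{-1})\succeq0$.

If $\Upsilon\ge2$, the first formula for $q_t$ and (8) give
$$\|q_t\|_A\le\frac{\Upsilon+1}{\Upsilon-1}\Upsilon^t\|g\|_{A^{-1}}\le3\Upsilon^t\|g\|_{A^{-1}}.$$
If $\Upsilon<2$, the second formula and (8) give $\|q_t\|_A\le3(1+\Upsilon^t)\|g\|_{A^{-1}}$. ∎

### A.3 Estimating Error Terms

We have $f^*-f_\lambda=\lambda(L+\lambda)^{-1}f^*$, $\|w_\lambda\|=\|L^{1/2}(L+\lambda)^{-1}f^*\|_\rho$ and $\|w_\lambda\|_{A^{-1}}=\|L^{1/2}(L+\lambda)^{-3/2}f^*\|_\rho$. Apply $s^\alpha\lambda^{1-\alpha}\le s+\lambda$ on the spectrum of $L$, which lies in $[0,\kappa^2]$. The choices $\alpha=r$ and $\alpha=1-\gamma/2\le r+1/2$ give
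$$\lambda\|w_\lambda\|_{A^{-1}}\le\|f^*-f_\lambda\|_\rho\le R\lambda^r,\qquad\|w_\lambda\|+\|f_\lambda\|_\infty\lesssim\lambda^{-\gamma/2}.\tag{9}$$

*Proof of Theorem 2.*

**The gradient.** We have $g=\frac1n\sum_i(\xi_i-\mathbb E\xi_i)$, where $\xi_i=(y_i-f_\lambda(x_i))\phi(x_i)$ and $i$ runs over all $n$ pairs. By (9) and $n\lambda\ge1$, each $\|\xi_i\|_{A^{-1}}^2\lesssim n\lambda^{-\gamma}$. Since $\rho$ is the mixture of the $\rho_j$,
$$\frac1n\sum_i\mathbb E\|\xi_i\|_{A^{-1}}^2\le B^2\operatorname{Tr}(CA^{-1})+\frac{\kappa^2}\lambda\|f^*-f_\lambda\|_\rho^2\lesssim\lambda^{-\gamma}.$$
The two parts of Lemma 1 give $\|g\|_{L^{2k}(A^{-1})}\lesssim k\sqrt{\lambda^{-\gamma}/n}=k\lambda^r$.

**One client.** Put $h_j=f_j^*-f_\lambda$ and $\varepsilon=y-f_j^*(x)$. Then
$$H_j^{-1}b_j-w_\lambda=U_j+V_j-\lambda H_j^{-1}w_\lambda,\qquad U_j=H_j^{-1}\hat{\mathbb E}_j[h_j\phi],\quad V_j=H_j^{-1}\hat{\mathbb E}_j[\varepsilon\phi].$$
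Passing between the vector norms of $A^{\pm1}$ and $A_j^{\pm1}$ costs a factor $\sqrt{1+d_j}$, and $\sqrt{\lambda^{-\gamma}/n_j}=\lambda^r/\sqrt{p_j}$. So parts (c) and (a) of Lemma 2, together with (9), give
$$\|\lambda H_j^{-1}w_\lambda\|_{L^k(A)}\lesssim k^2\min\{\omega_j^2\lambda^r,\ \omega_j\sigma\},\tag{10}$$
$$\|U_j\|_{L^{2k}(A)}\lesssim k\,\omega_j\big(\|h_j\|_{\rho_j}+\sqrt{k-1}\,\lambda^r/\sqrt{p_j}\big).\tag{11}$$

Given the inputs, $V_j$ is a sum of independent centered vectors, and $|\varepsilon|\le2B$. Lemma 1(b), applied conditionally, gives $\|V_j\|_{L^{2k}(A_j)}\lesssim\sqrt{k/n_j}\,\|N_j\|_{L^{2k}}$, where $N_j$ is the Hilbert–Schmidt norm of
$$\hat C_j^{1/2}H_j^{-1}A_j^{1/2}=(\hat C_j^{1/2}H_j^{-1/2})\,H_j^{-1/2}C_j^{1/2}\,(C_j^{1/2}A_j^{-1/2})+(\lambda H_j^{-1})\,\hat C_j^{1/2}A_j^{-1/2}.$$
The factors in parentheses are contractions, so
$$N_j^2\le2\int\langle\phi,H_j^{-1}\phi\rangle\,d\rho_j+2\,\hat{\mathbb E}_j\|\phi\|^2_{A_j^{-1}}.$$
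By Minkowski's inequality and Lemma 2(b), the integral has $L^k$ norm $\lesssim k^2(1+u_j)^2\lambda^{-\gamma}$. By Lemma 1(a), the empirical average has $L^k$ norm $\lesssim\lambda^{-\gamma}+ku_j$. Hence
$$\|V_j\|_{L^{2k}(A)}\lesssim k^{3/2}\omega_j\lambda^r/\sqrt{p_j}.\tag{12}$$

**Averaging.** The vectors $U_j+V_j$ are independent. Since $\mathbb EV_j=0$, (11) with $k=1$ shows that their means have $A$-norm $\lesssim\omega_j\|h_j\|_{\rho_j}$. Lemma 1(b), (11) and (12) now give
$$\begin{aligned}\Big\|\sum_jp_j(U_j+V_j)\Big\|_{L^{2k}(A)}&\lesssim\sum_jp_j\omega_j\|h_j\|_{\rho_j}+\Big(k\sum_jp_j^2\|U_j+V_j\|^2_{L^{2k}(A)}\Big)^{1/2}\\&\lesssim k^2\sum_jp_j\omega_j\|h_j\|_{\rho_j}+k^2\lambda^r\Big(\sum_jp_j\omega_j^2\Big)^{1/2}.\end{aligned}$$
Finally, $\|h_j\|_{\rho_j}\le\Delta_{f_j}+\|f^*-f_\lambda\|_{\rho_j}$. By Cauchy–Schwarz, $\rho=\sum_jp_j\rho_j$ and (9),
$$\sum_jp_j\omega_j\|f^*-f_\lambda\|_{\rho_j}\le R\lambda^r\Big(\sum_jp_j\omega_j^2\Big)^{1/2}.$$
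Adding the $p_j$-weighted sum of (10) completes the proof. ∎

### A.4 Excess Risk Bounds for FedNewton

*Proof of Theorems 3 and 4.* Take $k=\lceil\log(2/\delta)\rceil\le3\log(2/\delta)$. By Markov's inequality, a nonnegative random variable exceeds $\mathrm e$ times its $L^k$ norm with probability at most $\delta/2$. Apply this to the two variables in Theorem 2.

We have $\|\bar f^t-f^*\|_\rho\le\|w^t-w_\lambda\|_A+R\lambda^r$ and $\mathcal E\ge\lambda^r$. So Theorem 1 gives, with probability at least $1-\delta$ and for all $t$,
$$\|\bar f^t-f^*\|_\rho\lesssim\Upsilon^t\,\mathcal E\log^2\frac2\delta+\lambda^r\log\frac2\delta.$$

It remains to bound $\mathcal E$. The triangle inequality and the identity $\lambda^r=\sigma\sqrt{p_ju_j}$ give
$$\lambda^r\Big(\sum_jp_j\omega_j^2\Big)^{1/2}\le\lambda^r\Big(\sum_jp_j(1+d_j)\Big)^{1/2}+\lambda^r\sum_ju_j\sqrt{p_j(1+d_j)}\le\sum_jp_j\beta_j,$$
where $\beta_j=(1+d_j)\lambda^r+\sqrt{1+d_j}\,\sigma u_j^{3/2}$. Also $\min\{\omega_j^2\lambda^r,\omega_j\sigma\}\le4\beta_j$: use the first entry if $u_j\le1$ and the second otherwise.

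Both cases of the definition of $\Pi_j$ satisfy $(1+u_j)(d_j+\Delta_{f_j})\le2\Pi_j$. With (3), this yields
$$\mathcal E\le\sum_jp_j(\omega_j\Delta_{f_j}+5\beta_j)\lesssim\sum_jp_j\sqrt{1+d_j}\,(\aleph_j+\Pi_j).$$
This proves Theorem 4, and the bound in Theorem 3 is a special case. If $d_j=\Delta_{f_j}=0$ and $u_j\le1$ for all $j$, then $\omega_j\le2$ and $\mathcal E\le6\lambda^r$. This proves the last claim of Theorem 3. ∎

## B The Printed Statement

This appendix supports Remark 1 and is not used in the proofs above.

**Example 1 (the range of $r$).** Let $\phi\equiv1$ and $y\equiv1$. The assumptions hold with $\gamma=0$ and any $r$, and $\Upsilon=\Upsilon_{\rm pr}=0$. Every iterate has error $\lambda/(1+\lambda)$, while the printed bound at $t=1$ is $O(\lambda^r)$. It therefore fails for $r>1$. This is the familiar saturation of KRR (see Li et al., 2023).

**Example 2 (the contraction factor).** Take two identically distributed clients of size $n/2$ with $\phi(x)=y=x$, where $x=3$ with probability $1/900$ and $x=0$ otherwise. Let $r=1/2$ and $\gamma=0$, so $\lambda=1/n$. With positive probability, the first client sees only zeros and the second only threes. On this event,
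$$\Upsilon_{\rm pr}=\frac{0.01}\lambda+\frac{8.99}{9+\lambda}<1+\frac n{100},\qquad|M|=\frac{81}{4\lambda(9+\lambda)}>2n.$$
The initial point $4.5/(9+\lambda)$ differs from the fixed point $4.5/(4.5+\lambda)$, so the error grows like $|M|^t$. The printed bound therefore fails for small $\delta$ and large $t$.

**Example 3 (the norm in $\Delta_{f_j}$).** Let $r=1$, $\gamma=0$ and $m=n_j=1/\lambda$, an even integer. Inputs are pairs $(i,z)$ with $\phi(i,z)=z$. Clients $2i-1$ and $2i$ always have first coordinate $i$.

- Odd clients draw $(z,y)$ uniformly from $(\sqrt\lambda,1)$ and $(-\sqrt\lambda,0)$.
- Even clients draw $(\sqrt\lambda,-1)$, $(1,0)$ and $(0,0)$ with probabilities $1/2$, $\lambda/2$ and $(1-\lambda)/2$.

Then every $C_j=\lambda$ and $f^*=0$. Extending $f_j^*$ by zero gives $\|f_j^*\|_\rho=\sqrt\lambda$. With the $L^2(\rho)$ norm, the bound at $t=0$ would thus be $O(\sqrt\lambda)$.

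The actual error is the absolute value of the average of the independent variables $\sqrt\lambda H_j^{-1}b_j\in[-1,1]$. Their mean is $1/4$ for odd clients. For even clients it tends to $-\mathbb E(3+2Z)^{-1}$ as $\lambda\to0$, where $Z$ is Poisson with mean $1/2$. Jensen's inequality gives $\mathbb E(3+2Z)^{-1}>1/4$, so the error converges in probability to a positive constant.

**Proposition 1.** *Theorems 3 and 4 hold with $\Upsilon_{\rm pr}$ in place of $\Upsilon$ on the event that $\Upsilon_{\rm pr}\le8$ and every $\mathcal P_j\ge1$. The second condition always holds if $\dim\mathcal H=\infty$.*

*Proof.* The last claim holds because $H_j^{-1}A_j-I$ is compact.

Put $\tilde H_j=A^{-1/2}H_jA^{-1/2}$, $\tilde H=\sum_jp_j\tilde H_j$, $\tilde G=\sum_jp_j\tilde H_j^{-1}$ and $s_j=\mathcal P_j\mathcal R_j\ge\mathcal R_j$. The identity $H_j^{-1}A_j=I+H_j^{-1}(C_j-\hat C_j)$ gives $\mathcal P_j\le1+s_j$. So the spectrum of $\tilde H_j$ lies in $[1/z_j,z_j]$, where $z_j=(1+d_j)(1+s_j)$. Moreover,
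$$z_j+z_j^{-1}-2\le(1+d_j)s_j+\frac{d_j^2}{1+d_j}\le\tfrac12\mathcal P_j(2\mathcal R_j+d_j)(1+d_j).$$
Thus $\tilde G+\tilde H\preceq cI$ with $c=2+\Upsilon_{\rm pr}/2\le6$. Together with $\tilde H^{-1}\preceq\tilde G$, this gives $A/6\preceq H\preceq6A$ and
$$I\preceq\tilde H^{1/2}\tilde G\tilde H^{1/2}\preceq c\tilde H-\tilde H^2\preceq\tfrac{c^2}4I\preceq(1+\Upsilon_{\rm pr})I.$$
The operator $M$ is self-adjoint for the $H$ inner product and similar to $I-\tilde H^{1/2}\tilde G\tilde H^{1/2}$. Hence $|M^t|_A\le6|M^t|_H\le6\Upsilon_{\rm pr}^t$. By (7), Theorem 1 holds with $\Upsilon_{\rm pr}$ up to an absolute constant, and Section A.4 applies unchanged. ∎

Theorem 3 of [FN] also makes two assertions about the size of $\Upsilon_{\rm pr}$: that it is at least $1$ when $u_j\gtrsim1$, and $\lesssim u_j$ otherwise. These are not part of its Theorem 4, and we omit them because both fail. Example 1 has $\Upsilon_{\rm pr}=0$ for all sample sizes. For the distribution of Example 2 with $m=1$ and $r=\gamma=1$, the central limit theorem makes $\Upsilon_{\rm pr}$ of order $n^{-1/2}$, whereas $u_1=n^{-2/3}$.
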